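\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On a three-scales inequality for least square approximation
by scaled Hermite and Laguerre functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accuracy of least square approximation by Hermite or Laguerre
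\emph{functions} depends on a scaling factor, which is often chosen by
comparing a few trial values. We ask whether a bad scaling factor can lie
between two good ones. At a fixed degree it can, and it can be worse by an
arbitrary ratio. We prove that this cannot happen once the degrees are
\emph{added}. If $E_q(\alpha)$ is the least square error at degree $q$, then
\[
E_{q'+q''}(\alpha)^2\le E_{q'}(\alpha')^2+E_{q''}(\alpha'')^2,
\qquad \alpha'\le\alpha\le\alpha''.
\]
This holds for every square integrable function, in every dimension, for
general lower index sets and with a separate factor in each direction. The
error may be taken with respect to any product measure, continuous or
discrete, for which the bases are square integrable; in the Hermite case its
factors must be even. The constants are optimal, and so is the degree $q'+q''$
(for even $q',q''$ in the Hermite case). For Laguerre functions of one
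variable there is also a pointwise version. The proofs rest on a Parseval
identity for multiple orthogonal polynomials. Applications include a test
which uses three least square errors to certify an interval containing the
globally optimal scaling factor.
\end{abstract}

\section{Introduction}

Models with Gaussian or Gamma random inputs lead to approximation problems on
unbounded domains \cite{XK}. In uncertainty quantification (UQ) such problems
are often solved by discrete least squares, since only evaluations of the
model are required. Tang and Zhou \cite{TZ} observed that the Hermite
(Laguerre) polynomials give very ill-conditioned design matrices in this
setting. They replaced them by the Hermite (Laguerre) functions, sampled at
mapped uniform points. The stability of least squares with random points has
been studied extensively, see, e.g., \cite{CDL,CM,NJZ}.

The second ingredient of \cite{TZ} is a scaling factor: the basis $\phi_n(y)$
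is replaced by $\phi_n(\alpha y)$. This device comes from spectral methods
\cite{Tang,MST}, and it can change the error by many orders of magnitude. In
the experiments of \cite{TZ} the best $\alpha$ is identified by running a few
values, and a rule based on the effective support of the function is then
proposed. Adaptive procedures which move $\alpha$ in small steps are also in
use \cite{XSC}.

Trial values and small steps are informative only if the error, as a function
of $\alpha$, has something like a single valley. This leads to the question
studied here. \emph{If a function, or a set of data, is approximated well with
two scaling factors, must it be approximated well with every factor between
them?}

Let us recall what is known. For Laguerre expansions in $L^2(0,\infty)$, the
stationary points of the error are the factors at which the last retained or
the first omitted coefficient vanishes, and there may be several local minima
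\cite{Clowes,Silva}. Non-uniqueness also occurs in the discrete fitting of
exponentials \cite{Varah}. It is therefore common to minimize an upper bound
for the error instead \cite{Parks,KK}. The effect of scaling on convergence
rates for analytic functions is discussed in \cite{WZ}. The closest results
that we know are those of Hu and Yu \cite{HY1,HY2}. For Hermite functions in
$L^2(\R)$ they prove that the error $E_q(f;\alpha)$ at degree $q$ satisfies
\begin{equation}\label{eq:HY}
E_q(f;\alpha)\le C\Big(\|f\|_{L^2(|y|>c\sqrt q/\alpha)}
+\|\hat f\|_{L^2(|\xi|>c\sqrt q\,\alpha)}+e^{-q/16}\|f\|\Big),
\qquad c=\frac1{2\sqrt2},
\end{equation}
with analogues for generalized Hermite and Laguerre functions. The first term
increases with $\alpha$ and the second decreases, which suggests a positive
answer. However, an argument through (\ref{eq:HY}) loses constant factors in
both the degree and the error, and it says nothing below the level
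$e^{-q/16}\|f\|$. It also does not apply to the residual of a discrete fit to
arbitrary data, which is the quantity one can compute.

We compare the errors themselves, with no remainder and no assumption of
smoothness or decay. Our results are as follows.
\begin{itemize}
\item At a fixed degree the answer is negative. For Laguerre functions in
$L^2(0,\infty)$, the error curve at degree $q$ can have $q+1$ local minima
separated by barriers that are higher by an arbitrary factor
(Theorem \ref{thm:curve}).
\item When the degrees are added the answer is positive:
\begin{equation}\label{eq:intro}
E_{q'+q''}(f;\alpha)^2\le E_{q'}(f;\alpha')^2+E_{q''}(f;\alpha'')^2,
\qquad \alpha'\le\alpha\le\alpha''.
\end{equation}
This holds in any dimension, for any product measure for which the bases are
square integrable, with even factors in the Hermite case
(Theorem \ref{thm:main}). Neither the product structure nor the evenness can
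be dropped. The constants are sharp, and the degree is sharp for Laguerre
functions and for Hermite functions with $q',q''$ even
(Theorem \ref{thm:sharp}).
\item In one variable, between the graphs of two Laguerre sums of degrees
$q',q''$ there is the graph of a sum of degree at most $q'+q''$ with any
prescribed intermediate factor (Theorem \ref{thm:between}). This gives
one-dimensional versions of (\ref{eq:intro}) in all $L^p$ norms, including the
maximum norm used in \cite{TZ}.
\end{itemize}

The main tool concerns the multiple orthogonal polynomials for two exponential
weights, which are familiar from random matrix theory \cite{BK}. They are
normally used along a path of multi-indices, as one half of a biorthogonal
system \cite[Chapter 23]{Ismail}. We show that for a finitely supported
measure, when one weight increases and the other decreases, the \emph{whole}
doubly indexed family satisfies a Parseval identity with positive
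coefficients. We have not found this identity in the literature.

Section 2 fixes the notation and describes the error curve at a fixed degree.
Section 3 contains the Parseval identity, the inequality and its sharpness.
Consequences for the choice of the scaling factor are given in Section 4, and
Section 5 lists some open questions.

\section{The scaled least square projection}

\subsection{Approximation spaces and errors}

All functions are real valued. In the \emph{Hermite case} let $\Gamma=\R$ and
$\phi_n(y)=e^{-y^2/2}H_n(y)$. In the \emph{Laguerre case} let
$\Gamma=[0,\infty)$ and $\phi_n(y)=e^{-y/2}L_n(y)$. The polynomials are
normalized so that $\{\phi_n\}_{n\ge0}$ is orthonormal in $L^2(\Gamma)$.

Let $\N=\{0,1,\dots\}$. A finite nonempty set $\Lambda\subset\N^d$ is
\emph{lower} if $\bn\in\Lambda$ and $\bj\le\bn$ (componentwise) imply
$\bj\in\Lambda$. We write
$\Pol_\Lambda=\operatorname{span}\{\by^{\bn}:\bn\in\Lambda\}$, and $\Pol_n$
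for the polynomials of degree at most $n$ in one variable, with
$\Pol_{-1}=\{0\}$. For a lower set $\Lambda$ and scaling factors
$\ba\in(0,\infty)^d$, the approximation space is
\begin{equation}
V_\Lambda(\ba)=\operatorname{span}\Big\{\prod_{i=1}^d\phi_{n_i}(\alpha_iy_i):
\bn\in\Lambda\Big\}=\{p\,w_{\ba}:p\in\Pol_\Lambda\},
\end{equation}
where $w_{\ba}=\exp(-\frac12\sum_i\alpha_i^2y_i^2)$ in the Hermite case and
$w_{\ba}=\exp(-\frac12\sum_i\alpha_iy_i)$ in the Laguerre case.

The sum $\Lambda'+\Lambda''=\{\bj+\bk:\bj\in\Lambda',\ \bk\in\Lambda''\}$ of
two lower sets is lower, since $\bn\le\bj+\bk$ can be written as
$\min(\bn,\bj)+(\bn-\bj)_+$. The usual examples are the tensor product (TP)
set $\{\max_in_i\le q\}$ and the total degree (TD) set $\{\sum_in_i\le q\}$.
Within either family, adding the sets amounts to adding the degrees.

We call a measure $\mu=\mu_1\otimes\dots\otimes\mu_d$ on $\Gamma^d$
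\emph{admissible} if each $\mu_i$ is a nonzero positive Borel measure for
which all the functions $\phi_n(\alpha y)$, $\alpha>0$, are square integrable,
and if, in the Hermite case, each $\mu_i$ is even. For $f\in L^2_\mu$ the
least square error is
\begin{equation}
E_\Lambda(f;\ba)=\min_{v\in V_\Lambda(\ba)}\|f-v\|_{L^2_\mu}.
\end{equation}
We write $V_q$ and $E_q$ when $\Lambda$ is the TP or the TD set of degree $q$,
the family being fixed.

The Lebesgue measure is admissible, and so are the distributions of the mapped
uniform points of \cite{TZ}. The counting measure of any finite set in one
dimension, or of any tensor grid, is admissible in the Laguerre case. The same
is true in the Hermite case if the points in each direction come in pairs
$\pm y$. For a counting measure, $E_\Lambda$ is the residual of the discrete
least square problem.

\subsection{The error curve: the issue of local minima}

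We first show that, at a fixed degree, the error curve can imitate the modulus
of an arbitrary polynomial of the appropriate degree.

\begin{theorem}\label{thm:curve}
Let $d=1$ and let $\mu$ be the Lebesgue measure. For every $l\ge1$ and
$Q\in\Pol_l$ there is a polynomial $F$ with the following property. In the
Laguerre case, the functions $f_\eps(y)=F(\eps y)e^{-y/2}$ satisfy
\begin{equation}\label{eq:curve}
\eps^{-l}E_{l-1}(f_\eps;1+2\eps\tau)=l!\,|Q(\tau)|+O(\eps),\qquad\eps\downarrow0,
\end{equation}
uniformly for $|\tau|\le1$. In the Hermite case the same holds for
$f_\eps(y)=F(\eps y^2)e^{-y^2/2}$ and
$E_{2l-1}(f_\eps;\sqrt{1+2\eps\tau})$, with another positive constant in place
of $l!$.
\end{theorem}

\begin{proof}
Write $Q(\tau)=\sum_{i=0}^lF_i\tau^{l-i}/(l-i)!$ and put
$F(z)=\sum_{i=0}^lF_iz^i$. For $i\le l$ the coefficient of $z^i$ in
$F(z)e^{\tau z}$ is $Q^{(l-i)}(\tau)$. The Taylor remainder after degree $l$
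is at most $Cz^{l+1}e^{2z}$ for $z\ge0$ and $|\tau|\le1$. With
$\alpha=1+2\eps\tau$ we have
$f_\eps(y)=F(\eps y)e^{\tau\eps y}e^{-\alpha y/2}$, and hence
\begin{equation}\label{eq:expansion}
f_\eps=\sum_{i=0}^l\eps^iQ^{(l-i)}(\tau)\,y^ie^{-\alpha y/2}+O(\eps^{l+1})
\quad\text{in }L^2(\Gamma).
\end{equation}
The terms with $i<l$ belong to $V_{l-1}(\alpha)$, and the distance from
$y^le^{-\alpha y/2}$ to this space is $l!\,\alpha^{-l-1/2}=l!+O(\eps)$. This
proves (\ref{eq:curve}). In the Hermite case (\ref{eq:expansion}) holds with
$y^2$ in place of $y$ and $\alpha^2=1+2\eps\tau$ in place of $\alpha$. The
distance from $y^{2l}e^{-\alpha^2y^2/2}$ to $V_{2l-1}(\alpha)$ is a positive
constant times $\alpha^{-2l-1/2}$, and we conclude in the same way.
\end{proof}

Take $l=q+1$, and let $Q$ have $q+1$ distinct zeros in $(-1,1)$. For small
$\eps$ the Laguerre error $E_q(f_\eps;\cdot)$ then has $q+1$ local minima, and
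the maxima between them are higher by a factor of order at least $1/\eps$.
Thus for $q\ge1$ no constant $C$ makes
$E_q(f;\alpha)\le C\,(E_q(f;\alpha')+E_q(f;\alpha''))$ valid for all $f$ and
all $\alpha'<\alpha<\alpha''$. The same conclusion holds for Hermite functions
when $q\ge2$, since $E_{2l-2}=E_{2l-1}$ for even $f$.

\section{The three-scales inequality}

\subsection{A Parseval identity}

In this subsection $\nu=\sum_{l=1}^m\nu_l\delta_{x_l}$, where
$x_1<\dots<x_m$ are real and $\nu_l>0$, and $\ip{u,v}=\int uv\,d\nu$. For a
polynomial $p$ we put
\[
\widetilde p(\tau)=\ip{p,e^{\tau x}},\qquad\text{so that}\qquad
\widetilde p^{\,(i)}(\tau)=\ip{p,x^ie^{\tau x}}.
\]
We use Descartes' rule for exponential sums \cite[Part V, Problem 77]{PS}: if
the real numbers $c_l$ are not all zero, then the number of real zeros of
$\sum_lc_le^{\tau x_l}$, counted with multiplicity, is at most the number of
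sign changes of $c_1,\dots,c_m$. In particular,
\begin{equation}\label{eq:descartes}
\widetilde p\ \text{ has at most }\deg p\text{ real zeros if }\
0\ne p\in\Pol_{m-1}.
\end{equation}

Part (i) of the next lemma is the standard existence statement for multiple
orthogonal polynomials of type II. The point of the lemma is part (ii).

\begin{lemma}\label{lem:parseval}
Let $s,t>0$.
\begin{itemize}
\item[\rm(i)] For $j,k\ge0$ with $j+k\le m-1$ there is a unique monic
polynomial $\psi_{jk}$ of degree $j+k$ such that
\begin{equation}\label{eq:mop}
\ip{\psi_{jk},x^ie^{sx}}=0\quad(0\le i<j),\qquad
\ip{\psi_{jk},x^ie^{-tx}}=0\quad(0\le i<k).
\end{equation}
\item[\rm(ii)] For all $u,v\in L^2_\nu$,
\begin{equation}\label{eq:parseval}
\ip{u,v}=\sum_{j+k\le m-1}g_{jk}\ip{u,\psi_{jk}}\ip{v,\psi_{jk}},
\qquad
g_{jk}=\frac{\ip{\psi_{jk},e^{(s-t)x}}}
{\ip{\psi_{jk},x^je^{sx}}\ip{\psi_{jk},x^ke^{-tx}}},
\end{equation}
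and every $g_{jk}$ is well defined and positive.
\end{itemize}
\end{lemma}

\begin{proof}
Throughout, $n=j+k\le m-1$.

\emph{Step 1: existence.} Consider the $n\times n$ matrix of inner products of
$1,x,\dots,x^{n-1}$ with the functions
\begin{equation}\label{eq:system}
x^ie^{sx}\quad(i<j),\qquad x^ie^{-tx}\quad(i<k).
\end{equation}
If $p\in\Pol_{n-1}$ is orthogonal to all of them, then $\widetilde p$ has $n$
real zeros, and $p=0$ by (\ref{eq:descartes}). Hence the matrix is
nonsingular, which proves (i).

\emph{Step 2: signs.} The function $\widetilde\psi_{jk}$ vanishes to order $j$
at $s$ and to order $k$ at $-t$. By (\ref{eq:descartes}) these are all its real
zeros, so
\[
\widetilde\psi_{jk}(\tau)=(\tau-s)^j(\tau+t)^kW(\tau),
\]
where $W$ is entire and has no real zero. By Descartes' rule the sequence
$\psi_{jk}(x_l)$ has $n$ sign changes. Therefore all zeros of $\psi_{jk}$ lie
in $(x_1,x_m)$, and $\psi_{jk}(x_m)>0$. Letting $\tau\to+\infty$ shows that
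$W>0$. Consequently,
\begin{align*}
h_{jk}&:=\ip{\psi_{jk},x^je^{sx}}=j!\,(s+t)^kW(s),\\
h^*_{jk}&:=\ip{\psi_{jk},x^ke^{-tx}}=(-1)^jk!\,(s+t)^jW(-t),\\
\ip{\psi_{jk},e^{(s-t)x}}&=(-t)^js^kW(s-t).
\end{align*}
Thus $g_{jk}$ is well defined and positive.

\emph{Step 3: a basis of symmetric forms.} Put
$\mathcal B_{jk}(u,v)=\ip{u,\psi_{jk}}\ip{v,\psi_{jk}}$. By (\ref{eq:mop}), the
number $\mathcal B_{j_1k_1}(x^je^{sx},x^ke^{-tx})$ is zero unless $j_1\le j$
and $k_1\le k$. For $(j_1,k_1)=(j,k)$ it equals $h_{jk}h^*_{jk}\ne0$. This
triangular structure shows that the $m(m+1)/2$ forms $\mathcal B_{jk}$ are
linearly independent. Since $\dim L^2_\nu=m$, they are a basis of the symmetric
bilinear forms on $L^2_\nu$. Hence
\begin{equation}\label{eq:unknown}
\ip{\cdot,\cdot}=\sum_{j+k\le m-1}c_{jk}\mathcal B_{jk}
\end{equation}
for some real numbers $c_{jk}$. It remains to show that $c_{jk}=g_{jk}$.

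\emph{Step 4: a functional which isolates one coefficient.} Fix $(j,k)$. By
Step 1, any function can be made orthogonal to $\Pol_{n-1}$ by adding a
combination of the functions (\ref{eq:system}). Applying this to $x^je^{sx}$
and to $-x^ke^{-tx}$, we obtain
\[
a_r=A_re^{sx},\qquad b_r=B_re^{-tx},\qquad a_r-b_r\perp\Pol_{n-1}
\qquad(r=1,2),
\]
where $A_1$ is monic of degree $j$, $B_2$ is monic of degree $k$,
$A_2\in\Pol_{j-1}$ and $B_1\in\Pol_{k-1}$. For a bilinear form $\mathcal B$
define
\[
\Xi(\mathcal B)=\mathcal B(a_1,b_2)-\mathcal B(a_2,b_1).
\]
Then $\Xi(\mathcal B_{j_1k_1})=0$ for $(j_1,k_1)\ne(j,k)$. Indeed, if $j_1>j$,
then $\psi_{j_1k_1}$ is orthogonal to $a_1$ and $a_2$. If $k_1>k$, it is
orthogonal to $b_1$ and $b_2$. In the remaining case it lies in $\Pol_{n-1}$,
so $\ip{a_r,\psi_{j_1k_1}}=\ip{b_r,\psi_{j_1k_1}}$ and the two terms cancel. On
the other hand, $\psi_{jk}\perp a_2$, and so
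$\Xi(\mathcal B_{jk})=h_{jk}h^*_{jk}$. Applying $\Xi$ to (\ref{eq:unknown})
gives
\begin{equation}\label{eq:isolated}
c_{jk}h_{jk}h^*_{jk}=\ip{R,e^{(s-t)x}},\qquad R=A_1B_2-A_2B_1.
\end{equation}

\emph{Step 5: $R=\psi_{jk}$.} This is an instance of Mahler's relation between
the polynomials of types I and II \cite{Mahler}, and it can be checked
directly. The polynomial $R$ is monic of degree $n$, and
\[
Re^{sx}=B_2(a_1-b_1)-B_1(a_2-b_2),\qquad
Re^{-tx}=A_2(a_1-b_1)-A_1(a_2-b_2).
\]
We have $x^iB_r\in\Pol_{n-1}$ for $i<j$, and $x^iA_r\in\Pol_{n-1}$ for $i<k$.
Hence $R$ satisfies (\ref{eq:mop}), so $R=\psi_{jk}$, and (\ref{eq:isolated})
gives $c_{jk}=g_{jk}$.
\end{proof}

We shall use the identity in the following form.

\begin{lemma}\label{lem:frame}
Let $s,t$ be real with $st\ge0$. There are polynomials
$\varphi_{jk}\in\Pol_{j+k}$, $j+k\le m-1$, which satisfy the orthogonality
relations (\ref{eq:mop}) and for which
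$\ip{u,v}=\sum_{j,k}\ip{u,\varphi_{jk}}\ip{v,\varphi_{jk}}$ on $L^2_\nu$.
\end{lemma}

\begin{proof}
If $s,t>0$, take $\varphi_{jk}=\sqrt{g_{jk}}\,\psi_{jk}$. The case $s,t<0$
follows by the reflection $x\mapsto-x$. If $s=0$, let $\varphi_{j0}$ be the
orthonormal polynomials of $\nu$, and let $\varphi_{jk}=0$ for $k\ge1$. The
case $t=0$ is symmetric.
\end{proof}

A finite family $\{\varphi_\iota\}$ with this Parseval property is called a
Parseval frame. The map $u\mapsto(\ip{u,\varphi_\iota})_\iota$ is then an
isometry, so its adjoint is a left inverse of norm at most one. That is,
\begin{equation}\label{eq:synthesis}
u=\sum_\iota\ip{u,\varphi_\iota}\varphi_\iota,\qquad
\Big\|\sum_\iota c_\iota\varphi_\iota\Big\|^2\le\sum_\iota c_\iota^2 .
\end{equation}
Tensor products of Parseval frames are again Parseval frames.

\subsection{The inequality}

We can now state the main result.

\begin{theorem}\label{thm:main}
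Consider the Hermite or the Laguerre case in any dimension $d$. Let $\mu$ be
admissible, and let $\Lambda',\Lambda''\subset\N^d$ be lower sets. Let
$\ba,\ba',\ba''\in(0,\infty)^d$, where each $\alpha_i$ lies in the closed
interval with endpoints $\alpha_i'$ and $\alpha_i''$. Then, for every
$f\in L^2_\mu$,
\begin{equation}\label{eq:main}
E_{\Lambda'+\Lambda''}(f;\ba)^2\le
E_{\Lambda'}(f;\ba')^2+E_{\Lambda''}(f;\ba'')^2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the Laguerre case with finitely supported measures.} Put
\[
\nu_i=e^{-\alpha_iy}\mu_i,\qquad s_i=\frac{\alpha_i-\alpha_i'}2,\qquad
t_i=\frac{\alpha_i''-\alpha_i}2,
\]
so that $s_it_i\ge0$. Division by $w_{\ba}$ is an isometry from $L^2_\mu$ onto
$L^2_\nu$, where $\nu=\nu_1\otimes\dots\otimes\nu_d$. It takes $f$ to a
function $F$, and the three spaces in (\ref{eq:main}) to
\[
\Pol_{\Lambda'+\Lambda''},\qquad
e^{\mathbf s\cdot\by}\Pol_{\Lambda'},\qquad
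e^{-\mathbf t\cdot\by}\Pol_{\Lambda''}.
\]
Let $u'$ and $u''$ be best approximations of $F$ from the last two spaces.
Apply Lemma \ref{lem:frame} in each direction and form the Parseval frame
$\varphi_{\bj\bk}(\by)=\prod_i\varphi^{(i)}_{j_ik_i}(y_i)$ of $L^2_\nu$.

If $\bj\notin\Lambda'$ and $\bn\in\Lambda'$, then $n_i<j_i$ for some $i$,
because $\Lambda'$ is lower. By (\ref{eq:mop}), $\varphi_{\bj\bk}$ is then
orthogonal to $\by^{\bn}e^{\mathbf s\cdot\by}$. The same argument applies to
$\Lambda''$, so
\begin{equation}\label{eq:vanish}
\ip{u',\varphi_{\bj\bk}}=0\quad(\bj\notin\Lambda'),\qquad
\ip{u'',\varphi_{\bj\bk}}=0\quad(\bk\notin\Lambda'').
\end{equation}
With all sums restricted to the indices of the frame, define
\begin{equation}\label{eq:approximant}
p=\sum_{\bj\in\Lambda',\ \bk\in\Lambda''}\ip{F,\varphi_{\bj\bk}}\varphi_{\bj\bk}.
\end{equation}
The degree of $\varphi_{\bj\bk}$ in $y_i$ is at most $j_i+k_i$, so
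$p\in\Pol_{\Lambda'+\Lambda''}$. By (\ref{eq:synthesis}) and
(\ref{eq:vanish}),
\begin{align*}
\|F-p\|^2
&\le\sum_{\bj\notin\Lambda'\text{ or }\bk\notin\Lambda''}\ip{F,\varphi_{\bj\bk}}^2\\
&\le\sum_{\bj\notin\Lambda'}\sum_{\bk}\ip{F-u',\varphi_{\bj\bk}}^2
+\sum_{\bj}\sum_{\bk\notin\Lambda''}\ip{F-u'',\varphi_{\bj\bk}}^2
\le\|F-u'\|^2+\|F-u''\|^2 .
\end{align*}
This proves (\ref{eq:main}).

\emph{Step 2: the Laguerre case with general measures.} Let $U$ be the sum of
the three approximation spaces, and write $f=f_0+f_1$ with $f_0\in U$ and
$f_1\perp U$. Passing from $f_0$ to $f$ adds $\|f_1\|^2$ to the left side of
(\ref{eq:main}) and $2\|f_1\|^2$ to the right side. We may therefore assume
that $f\in U$. The three errors then depend on $\mu$ only through finitely
many integrals of the form $\int y^ne^{-cy}d\mu_i$ with $c>0$.

By Richter's theorem \cite[Theorem 1.24]{Sch}, given a positive measure and
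finitely many integrable functions, there is a finitely supported positive
measure with the same integrals. Replacing each $\mu_i$ by such a measure does
not change the three errors, and Step 1 applies.

\emph{Step 3: the Hermite case.} For $\be\in\{0,1\}^d$ let $X_{\be}$ be the
space of functions in $L^2_\mu$ which are even in $y_i$ if $e_i=0$ and odd in
$y_i$ if $e_i=1$. Since the $\mu_i$ are even, $L^2_\mu$ is the orthogonal sum
of the $X_{\be}$, and each approximation space splits accordingly. The squared
errors add over $\be$, so we may assume that $f\in X_{\be}\ne\{0\}$.

Let $\mu_i^{\be}$ be the image of $y^{2e_i}\mu_i$ under $y\mapsto y^2$. Their
product $\mu^{\be}$ is admissible for the Laguerre case, and
$G\mapsto\by^{\be}G(y_1^2,\dots,y_d^2)$ is an isometry from $L^2_{\mu^{\be}}$
onto $X_{\be}$. Under this map, $V_\Lambda(\ba)\cap X_{\be}$ corresponds to the
Laguerre space with factors $\alpha_i^2$ and index set
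\[
\Lambda_{\be}=\{\bj\in\N^d:2\bj+\be\in\Lambda\},
\]
which is lower or empty. If $\Lambda'_{\be}$ or $\Lambda''_{\be}$ is empty,
the right side of (\ref{eq:main}) is at least $\|f\|^2$ and there is nothing to
prove. Otherwise (\ref{eq:main}) follows from Step 2 and the inclusion
$\Lambda'_{\be}+\Lambda''_{\be}\subset(\Lambda'+\Lambda'')_{\be}$. The
inclusion holds because $2(\bj+\bk)+\be=(2\bj+\be)+2\bk$, and
$2\bk\in\Lambda''$ whenever $\bk\in\Lambda''_{\be}$.
\end{proof}

\begin{remark}
In the Hermite case, with TD spaces and the Lebesgue measure, one may also use
weights $\exp(-\frac12\by^\top M\by)$ with $M$ positive definite. Two such
matrices $M',M''$ are diagonalized by one linear change of variables, which
preserves total degrees. Hence (\ref{eq:main}) holds for
$M=(1-\theta)M'+\theta M''$, $0\le\theta\le1$.
\end{remark}

\begin{remark}
For Laguerre functions in $L^2(0,\infty)$, the Laplace transform turns our
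question into one about the ideal of $H^\infty$ generated by the powers of two
Blaschke factors. The need to raise the degree resembles the need for a power
in Wolff's theorem, by which $|g|\le|f_1|+|f_2|$ implies that $g^3$ lies in the
ideal generated by $f_1$ and $f_2$ \cite[Chapter VIII]{Garnett}. This analogy
suggested (\ref{eq:intro}), but it plays no part in the proof.
\end{remark}

\subsection{A pointwise version and other norms}

In one dimension the measure in Lemma \ref{lem:frame} is arbitrary, and duality
turns this freedom into a pointwise statement.

\begin{theorem}\label{thm:between}
Consider the Laguerre case with $d=1$, and let $\alpha'\le\alpha\le\alpha''$.
For any $u'\in V_{q'}(\alpha')$ and $u''\in V_{q''}(\alpha'')$ there is
$u\in V_{q'+q''}(\alpha)$ such that
\begin{equation}\label{eq:between}
\min\{u'(y),u''(y)\}\le u(y)\le\max\{u'(y),u''(y)\}\qquad\text{for all }y\ge0.
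\end{equation}
\end{theorem}

\begin{proof}
Let $n=q'+q''$, $F=(u'+u'')/(2w_\alpha)$ and $G=(u'-u'')/(2w_\alpha)$. We need
$p\in\Pol_n$ with $(F-p)^2\le G^2$ everywhere; then $u=pw_\alpha$ satisfies
(\ref{eq:between}).

Let $\nu$ be any nonzero finitely supported positive measure, and take the
frame of Lemma \ref{lem:frame} with $s=(\alpha-\alpha')/2$ and
$t=(\alpha''-\alpha)/2$. If $j>q'$ or $k>q''$, then $\varphi_{jk}$ is orthogonal
to $F+G$ or to $F-G$, so $\ip{F,\varphi_{jk}}^2=\ip{G,\varphi_{jk}}^2$. By
(\ref{eq:synthesis}), the polynomial
$p=\sum_{j\le q',\,k\le q''}\ip{F,\varphi_{jk}}\varphi_{jk}\in\Pol_n$ satisfies
\begin{equation}\label{eq:average}
\int\big((F-p)^2-G^2\big)\,d\nu\le0 .
\end{equation}

Now let $Y\subset\Gamma$ be a finite set with at least $n+1$ points. Let
$\mathcal C\subset\R^Y$ consist of the vectors $z$ for which
$z\ge(F-p)^2-G^2$ on $Y$ for some $p\in\Pol_n$. This set is convex. It is
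closed, because a bound on $z$ gives a bound on $p$. If $0\notin\mathcal C$,
there is $\nu\in\R^Y$ with $\nu\cdot z>0$ for all $z\in\mathcal C$. Since
$\mathcal C$ is stable under increasing the coordinates, $\nu\ge0$, and this
contradicts (\ref{eq:average}). Hence the compact set
$\{p\in\Pol_n:(F-p)^2\le G^2\text{ on }Y\}$ is nonempty. As $Y$ varies these
sets have the finite intersection property, so they have a common element.
\end{proof}

Let $E_{q,p}(f;\alpha)$ denote the distance from $f$ to $V_q(\alpha)$ in
$L^p_\mu$.

\begin{corollary}\label{cor:Lp}
Let $d=1$, let $\mu$ be admissible, and let $1\le p\le\infty$,
$f\in L^p_\mu$ and $\alpha'\le\alpha\le\alpha''$. In the Laguerre case,
\[
E_{q'+q'',p}(f;\alpha)\le
\big(E_{q',p}(f;\alpha')^p+E_{q'',p}(f;\alpha'')^p\big)^{1/p},
\]
where the right side is the maximum of the two errors if $p=\infty$. In the
Hermite case,
\[
E_{q'+q'',p}(f;\alpha)\le E_{q',p}(f;\alpha')+E_{q'',p}(f;\alpha'').
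\]
\end{corollary}

\begin{proof}
Let $u',u''$ be best approximations. In the Laguerre case, (\ref{eq:between})
gives $|f-u|\le\max\{|f-u'|,|f-u''|\}$, and the claim follows.

In the Hermite case, apply Theorem \ref{thm:between} in the variable $y^2$ to
the even parts of $u',u''$, and to their odd parts divided by $y$. (If $q'=0$
or $q''=0$, take the new odd part to be zero.) This gives
$u\in V_{q'+q''}(\alpha)$ such that the even and odd parts of $g=f-u$,
$g'=f-u'$ and $g''=f-u''$ satisfy
\[
|g_{\rm e}|\le|g'_{\rm e}|+|g''_{\rm e}|,\qquad
|g_{\rm o}|\le|g'_{\rm o}|+|g''_{\rm o}|.
\]
The norm $N(a,b)=2^{-1/p}\|(a+b,a-b)\|_{\ell^p}$ on $\R^2$ is even in each
variable, hence nondecreasing in $|a|$ and $|b|$. It follows that
$N(g_{\rm e},g_{\rm o})\le N(g'_{\rm e},g'_{\rm o})+N(g''_{\rm e},g''_{\rm o})$.
Since $\mu$ is even, $\|h\|_{L^p_\mu}=\|N(h_{\rm e},h_{\rm o})\|_{L^p_\mu}$ for
every $h$, and the triangle inequality completes the proof.
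\end{proof}

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Let $d=1$ and $n=q'+q''\ge1$.
\begin{itemize}
\item[\rm(i)] Let $\mu$ be the Lebesgue measure, and in the Hermite case let
$q',q''$ be even. For every $C>0$ there are $f$ and $\alpha'<\alpha<\alpha''$
such that
\[
E_{n-1}(f;\alpha)>C\big(E_{q'}(f;\alpha')+E_{q''}(f;\alpha'')\big).
\]
\item[\rm(ii)] In the Laguerre case, let $\mu$ be the counting measure of any
$n+1$ distinct points, and let $\alpha'<\alpha''$ be arbitrary. There are data
$f$ with $E_{q'}(f;\alpha')=E_{q''}(f;\alpha'')=0$ and $E_{n-1}(f;\alpha)>0$
for all $\alpha\in(\alpha',\alpha'')$.
\item[\rm(iii)] Let $\mu$ be the Lebesgue measure, in either case. For any
$a,b\ge0$ and $\delta>0$ there are $f$ and $\alpha'<\alpha<\alpha''$ with
$E_{q'}(f;\alpha')\le a$, $E_{q''}(f;\alpha'')\le b$ and
$E_n(f;\alpha)^2\ge a^2+b^2-\delta$.
\end{itemize}
\end{theorem}

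\begin{proof}
(i) Use Theorem \ref{thm:curve} with $l=n$ and
$Q(\tau)=(\tau+1)^{q''}(\tau-1)^{q'}$, and let $\alpha',\alpha,\alpha''$
correspond to $\tau=-1,0,1$. At $\tau=-1$ the terms with $i>q'$ in
(\ref{eq:expansion}) vanish, and at $\tau=1$ those with $i>q''$ vanish. Both
errors on the right are therefore $O(\eps^{n+1})$, whereas
$E_{n-1}(f_\eps;1)$ is of exact order $\eps^n$. In the Hermite case use
$q'/2$, $q''/2$ and $l=n/2$ in the same construction.

(ii) The dimensions of $V_{q'}(\alpha')$ and $V_{q''}(\alpha'')$ add up to
$n+2$. Hence there are $p_1\in\Pol_{q'}$ and $p_2\in\Pol_{q''}$, not both zero,
with $p_1w_{\alpha'}=p_2w_{\alpha''}$ at the given points $y_0,\dots,y_n$. Let
$f$ be the common values. They are not all zero, since $q',q''\le n$. The
divided difference
\[
D(\beta)=[y_0,\dots,y_n]\big(fe^{\beta y/2}\big)
\]
is a nonzero exponential sum with at most $n+1$ terms, so it has at most $n$
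real zeros. For $i<q''$ we have
$D^{(i)}(\alpha')=2^{-i}[y_0,\dots,y_n](y^ip_1)=0$. Likewise $D$ vanishes to
order $q'$ at $\alpha''$. Thus $D(\alpha)\ne0$, which means that $f/w_\alpha$
does not agree on the points with a polynomial of degree at most $n-1$.

(iii) Take $\alpha=1$ and
$f(y)=b\sqrt{\alpha'}\,\phi_0(\alpha'y)+a\sqrt{\alpha''}\,\phi_0(\alpha''y)$.
The first two bounds are clear. As $\alpha'\to0$ and $\alpha''\to\infty$, the
inner products of the two summands with each other and with
$\phi_0,\dots,\phi_n$ tend to zero. Hence $E_n(f;1)^2\to a^2+b^2$.
\end{proof}

Parts (i) and (iii) carry over to the TP and TD spaces in any dimension: it
suffices to multiply $f$ by $\phi_0(y_2)\cdots\phi_0(y_d)$ and to scale only
the first variable. The next two remarks show that the structural assumptions
on $\mu$ are needed.

\begin{remark}[Evenness]\label{rem:even}
In the Hermite case let $\alpha'<\alpha<\alpha''$ and
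$c=(\alpha''^2-\alpha'^2)/2$. The function $e^{-cy^2}$ is neither convex nor
concave, so it agrees with a linear function at some three points
$y_0,y_1,y_2$. For their counting measure, $f=w_{\alpha''}$ satisfies
$E_1(f;\alpha')=E_0(f;\alpha'')=0$. The nonzero exponential sum
$\tau\mapsto[y_0,y_1,y_2]e^{-\tau y^2}$ has at most three terms and vanishes at
$0$ and $c$, hence nowhere else. Taking $\tau=(\alpha''^2-\alpha^2)/2$ gives
$E_1(f;\alpha)>0$.
\end{remark}

\begin{remark}[Product structure]\label{rem:product}
In the Laguerre case with $d=2$, let $\ba'=(1,1)$, $\ba=(2,1)$ and
$\ba''=(3,1)$. The functions $f=w_{\ba'}$ and $y_2w_{\ba''}$ agree on the curve
$y_2=e^{y_1}$. On this curve $f/w_{\ba}=e^{y_1/2}$, which is not a linear
combination of the functions $y_1^ie^{jy_1}$. Hence for every $q$ there is a
finite subset of the curve on which
$E_0(f;\ba')=E_1(f;\ba'')=0<E_q(f;\ba)$.
\end{remark}

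\section{The scaling factor: applications to least squares and UQ}

\subsection{Locating the optimal scaling factor}

In this subsection $\mu$ is admissible, the spaces are TP or TD, and the same
factor $\alpha$ is used in all directions. The first consequence of
Theorem \ref{thm:main} is that three trial values can give global information.

\begin{corollary}\label{cor:test}
Let $0<a<b<c$, and suppose that
\begin{equation}\label{eq:test}
\min\{E_{2q}(f;a),E_{2q}(f;c)\}>\sqrt2\,E_q(f;b).
\end{equation}
Then $E_q(f;\alpha)>E_q(f;b)$ for every $\alpha\notin(a,c)$. In particular,
every global minimizer of $E_q(f;\cdot)$ lies in $(a,c)$.
\end{corollary}

\begin{proof}
If $\alpha\le a$, then $a$ lies between $\alpha$ and $b$, and so
$E_q(f;\alpha)^2\ge E_{2q}(f;a)^2-E_q(f;b)^2>E_q(f;b)^2$. The case
$\alpha\ge c$ is the same.
\end{proof}

For a counting measure, (\ref{eq:test}) involves three residuals computed from
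the same data. No effective support or bandwidth of $f$ has to be known.

To see the size of the resulting interval, consider the random ODE of
\cite[Section 4.1]{TZ}. There the function to be approximated has the form
$f(y)=e^{-\gamma y/2}$. Its Laguerre coefficients form a geometric sequence,
and for the Lebesgue measure
\[
E_q(f;\alpha)=\Big|\frac{\alpha-\gamma}{\alpha+\gamma}\Big|^{q+1}\|f\|.
\]
With $q=10$ and the trial value $b=1.1\gamma$, the test (\ref{eq:test}) is
passed by $a=0.6\gamma$ and $c=1.6\gamma$.

The degree is often selected together with the fit, by penalizing it. For
$\lambda>0$ let
\[
J(\alpha)=\min_{q\ge0}\big\{E_q(f;\alpha)^2+\lambda q\big\}.
\]
For discrete data in one dimension this is a criterion of the form of Mallows'
$C_p$ \cite{Mallows}. In contrast with Theorem \ref{thm:curve}, it cannot have
high barriers.

\begin{corollary}\label{cor:J}
We have $J(\alpha)\le J(\alpha')+J(\alpha'')$ for
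$\alpha'\le\alpha\le\alpha''$. Moreover, there is a function $U$, all of whose
sublevel sets are intervals, such that $U\le J\le U+\inf J\le2U$.
\end{corollary}

\begin{proof}
For the first claim, apply (\ref{eq:main}) with the degrees that attain
$J(\alpha')$ and $J(\alpha'')$. Next let
$U_-(\alpha)=\inf_{\beta\le\alpha}J(\beta)$ and
$U_+(\alpha)=\inf_{\beta\ge\alpha}J(\beta)$. Both are monotone, so the sublevel
sets of $U=\max\{U_-,U_+\}$ are intervals. Finally
$U\le J\le U_-+U_+=U+\inf J\le2U$.
\end{proof}

\subsection{Several quantities of interest}

In parametric UQ one approximates many functions at once, for example the
solution of a random differential equation at many times or mesh points. In the
method of \cite{TZ} the model is evaluated at the points $\by_l/\alpha$, so it
is desirable that one factor serve for all of them. Under the assumptions of
the previous subsection, this can be checked two functions at a time.

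\begin{corollary}
Let $f_1,\dots,f_r\in L^2_\mu$ have tolerances $\eps_1,\dots,\eps_r$. Suppose
that for all $i,j$ there is a factor $\alpha_{ij}=\alpha_{ji}$ with
$E_q(f_i;\alpha_{ij})\le\eps_i$ and $E_q(f_j;\alpha_{ij})\le\eps_j$. Then there
is a single factor $\alpha$ with $E_{2q}(f_i;\alpha)\le\sqrt2\,\eps_i$ for all
$i$.
\end{corollary}

\begin{proof}
This is Helly's argument for intervals. Let $\alpha=\max_i\min_j\alpha_{ij}$,
the maximum being attained at $i_0$. For each $i$ we have
$\min_j\alpha_{ij}\le\alpha\le\alpha_{ii_0}$, and (\ref{eq:main}) applies to
$f_i$.
\end{proof}

\subsection{Random evaluations}

The counting measure of independent random points is in general neither even
nor a product. Theorem \ref{thm:main} nevertheless controls the error of the
resulting fit whenever the design matrix is stable.

Let $\Lambda=\Lambda'+\Lambda''$, and let $\by_1,\dots,\by_m$ be independent
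with a common density $\rho\le\rho_*$ on $\Gamma^d$. Put
$\Phi_{\bn}(\by)=\prod_i\phi_{n_i}(y_i)$ and, for $\sigma>0$,
\[
\mathbf A=\Big(\sum_{l=1}^m\Phi_{\bj}(\by_l)\Phi_{\bk}(\by_l)\Big)_{\bj,\bk\in\Lambda},
\qquad
\Omega_\sigma=\{\lambda_{\min}(\mathbf A)\ge\sigma m\rho_*\}.
\]
As in \cite{TZ}, let $f_m^{\ba}\in V_\Lambda(\ba)$ be the discrete least square
fit to $f$ at the points $\by_l/\ba$, the division being componentwise. Its
design matrix is $\mathbf A$ for every $\ba$.

\begin{corollary}
Let $\mu$ be the Lebesgue measure. Under the assumptions of
Theorem \ref{thm:main},
\[
\E\big[\|f-f_m^{\ba}\|_{L^2}^2\,\mathbf 1_{\Omega_\sigma}\big]\le
\Big(1+\frac1\sigma\Big)
\big(E_{\Lambda'}(f;\ba')^2+E_{\Lambda''}(f;\ba'')^2\big).
\]
\end{corollary}

\begin{proof}
We use the standard splitting of the error, as in \cite{CDL}. By a dilation we
may take $\ba=(1,\dots,1)$. Let $g$ be the component of $f$ orthogonal to
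$V_\Lambda(\ba)$, and let $v$ be the discrete fit to $g$. Then
$\|f-f_m^{\ba}\|^2=\|g\|^2+\|v\|^2$ on $\Omega_\sigma$, and on this event
\[
\sigma m\rho_*\|v\|^2\le\sum_lv(\by_l)^2\le\sum_lg(\by_l)^2 .
\]
The last sum has expectation at most $m\rho_*\|g\|^2$. Since
$\|g\|=E_\Lambda(f;\ba)$, the claim follows from (\ref{eq:main}).
\end{proof}

\begin{remark}
For Hermite functions with the logarithmic mapping of \cite{TZ}, we have
$\rho_*=(2L)^{-d}$ and
$\rho(\by)=\rho_*\prod_i(1-\tanh^2(y_i/L))\ge\rho_*(1-|\by|^2/L^2)$. Let $q$ be
the largest total degree in $\Lambda$. The $\Phi_{\bn}$, $\bn\in\Lambda$, are
eigenfunctions of $-\Delta+|\by|^2$ with eigenvalues at most $2q+d$, so
$\int|\by|^2v^2\le(2q+d)\|v\|^2$ on their span. If $L^2\ge2(2q+d)$, it follows
that $\E\mathbf A\ge\frac12m\rho_*\mathbf I$. The matrix Chernoff bound
\cite{Tropp} states that
$\lambda_{\min}(\mathbf A)\le\frac12\lambda_{\min}(\E\mathbf A)$ with
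probability at most $\#\Lambda\exp(-\lambda_{\min}(\E\mathbf A)/(8K))$, where
$K=\sup_{\by}\sum_{\bn\in\Lambda}\Phi_{\bn}(\by)^2$. Hence $\Omega_{1/4}$ fails
with probability at most $\#\Lambda\exp(-m\rho_*/(16K))$.
\end{remark}

\section{Conclusions}

We have studied the least square error of Hermite and Laguerre function
approximations as a function of the scaling factor. At a fixed degree this
function can have several deep local minima. For admissible measures, however,
any factor lying between two good ones is itself good once the degree is
doubled, with a loss of at most $\sqrt2$ in the error. Neither number depends on
the function, the measure or the dimension, and neither can be reduced in
general. This gives a rigorous basis for choosing the scaling factor from a few
trials.

The following questions are left open.
\begin{itemize}
\item \emph{Hermite functions without symmetry.} By Remark \ref{rem:even},
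the degree $q'+q''$ is not enough for arbitrary points on the line. Does a
fixed multiple of $q'+q''$ suffice?
\item \emph{Keeping the degree.} For the Lebesgue measure in one dimension, is
there an absolute constant $C$ such that
$E_q(f;\alpha)^2\le C\|f\|\,(E_q(f;\alpha')+E_q(f;\alpha''))$? This would mean
that an intermediate factor retains about half of the correct digits.
\item \emph{The cost of a search.} Corollary \ref{cor:test} certifies an
interval, but it does not bound the number of trials needed to find a nearly
optimal factor inside it.
\end{itemize}

\end{document}
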